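# Staircase Haar Nuclear Norms and the Limits of Subband Regularization for Exact Image Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Haar nuclear norm (HNN) completes a multiband image by penalizing the singular values of four wavelet subbands. This paper studies how far its exact recovery can be improved by changing the filters, the penalty, or the number $K$ of subbands. The images have $n$ pixels and $S$ bands, are sampled entrywise at random, and are sums of spectral components, each piecewise constant on its own dyadic grid. The answer is an explicit staircase number $\Lambda_K$ of the ranks across scales, provided that $\Lambda_K\ge(8KS\lceil\log_2 nS\rceil)^2$. With at most $\Lambda_K/2$ samples, every penalty on the singular values of $K$ fixed real spatial filter outputs, convex or not, fails on almost every such image with high probability. With $O(K^2\Lambda_K\log^4 nS)$ samples, a weighted sum of $K$ Haar nuclear norms succeeds with high probability on images with Gaussian factors. On an example with $O(n\log S)$ parameters, and up to logarithmic factors, the subbands of HNN need $nS$ samples, the best four subbands need $nS^{1/5}$, and the best $K$ subbands need $nS^{1/(K+1)}$.

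**Index Terms**—matrix completion, Haar nuclear norm, hyperspectral image inpainting, lower bounds.

## I. Introduction

Inpainting seeks a multiband image $X\in\mathbb R^{n\times S}$, with one row per pixel and one column per band, from its entries on a set $\Omega$. A regularized model solves

$$\min_{Z}R(Z)\quad\text{s.t.}\quad \mathscr P_\Omega(Z)=\mathscr P_\Omega(X),\tag{1}$$

where $\mathscr P_\Omega$ sets the unobserved entries to zero. We say that $R$ *recovers* $X$ if $X$ is the unique minimizer.

The usual choice of $R$ is the nuclear norm (NN). Xu, Yu, Peng, Cao and Meng [1] observed that the low and high spatial frequencies of an image have different singular value distributions, which a single NN mixes together. Their Haar nuclear norm (HNN) gives each of the four one-level Haar subbands its own nuclear norm. They state exact recovery from $O(\mu rn^{5/4}\log n)$ samples when the subbands are $\mu$-incoherent of rank $r$.

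However, this guarantee uses one rank for all subbands, so it does not measure the benefit of separating them. It also leaves open which part of the design is worth improving. One could use better filters, a nonconvex penalty, or more subbands. This paper answers the question for images whose rank changes with the dyadic scale. Its contributions are as follows.

(1) We prove a lower bound for all penalties on the singular values of $K$ real spatial filter outputs, with the filters fixed in advance. Under the size condition in the abstract, $\Lambda_K/2$ random samples of a generic image are also fitted, with high probability, by a second image with *exactly the same singular values in every subband*.

(2) We introduce the staircase Haar nuclear norm (SHNN), a convex regularizer with $K$ terms, and prove exact recovery under incoherence. For Gaussian factors it meets the lower bound within $O(K^2\log^4 nS)$. No other choice of $K$ filters and penalty can gain more than this factor on these images.

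(3) We give an example on which the HNN subbands need one eighth of all entries, whatever the penalty. Four better chosen subbands save a factor $S^{4/5}$ up to logarithms, and no four subbands save more. The example needs $n$ to exceed $S^2$ by a polylogarithmic factor.

## II. Related Work

### A. Low-rank models

Candès and Tao [4] proved an information-theoretic lower bound of order $\mu rn\log n$ for matrix completion. Hariri [5] and Yan et al. [6] recently showed that NN attains this order. These results concern the rank of the whole matrix, and give no saving on the full-rank example below.

The closest lower bounds for sums of norms that we know are those of Mu et al. [7] and Oymak et al. [8]. They show that, under Gaussian measurements, combining given norms does little better than using the best one. Our bound concerns sampled entries, ranges over all filters, and needs no convexity.

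### B. Low-rank models in transformed domains

Correlated total variation (CTV) [2] sums the nuclear norms of the image gradients. The modified nuclear norm [3] allows a general spatial filter and states a bound of the same order as [1]. Song, Ng and Zhang [9] state a bound in terms of the sum of the ranks of equally sized transformed slices, with one nuclear norm per slice. These works do not ask how few nuclear norms suffice.

Ong and Lustig [10] decompose a matrix into blockwise low-rank parts at several scales. Our weights follow their square-root-of-dimension rule. A rank that depends on the scale is the analogue of sparsity in levels [11], and weighted $\ell_1$ wavelet inpainting is studied in [12].

Our upper bound uses the golfing scheme of Gross [13] and Recht [14]. The lower bound uses Edmonds' base packing theorem [15] and a known fact on locally linearly dependent operators [16]. Its removal of low-rank quadratic forms follows the idea of rank regularization for families of polynomials, as in [17].

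## III. Preliminaries

### A. Notation and tools

The pixels form a $2^J\times2^J$ grid with $J\ge1$, so $n=4^J$. Each entry belongs to $\Omega$ independently with probability $p$, and $m=pnS$ is the expected number of samples. Put $L=\lceil\log_2 nS\rceil\ge2$. The spectral, Frobenius, nuclear and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants. For a subspace $\mathcal W$, the set of $r$-column matrices with all columns in $\mathcal W$ is $\mathcal W^r$.

We use two published results.

*Base packing* [15]. A matroid on $D$ with rank function $\mathrm{rk}$ has $t$ disjoint bases if and only if $|B|\ge t\,(\mathrm{rk}\,D-\mathrm{rk}(D\setminus B))$ for all $B\subseteq D$.

*Matrix Bernstein inequality* [18]. Let $M_i$ be independent centered matrices with both dimensions at most $nS$. Suppose that $\|M_i\|\le b$, and that $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$ have norms at most $\sigma^2$. Then, with probability at least $1-(nS)^{-5}$,

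$$\Big\|\sum_iM_i\Big\|\le C(\sigma\sqrt L+bL).\tag{2}$$

### B. Haar multiresolution

For $0\le j\le J$, the grid splits into $4^j$ dyadic squares, called the *cells of level $j$*. Let $\mathcal V_j\subseteq\mathbb R^n$ consist of the functions that are constant on these cells. Let $P_j$ be the orthogonal projection onto $\mathcal V_j$, with $P_{-1}=0$. Then $P_j-P_{j-1}$ extracts the Haar details of level $j\ge1$. Every $P_j$ has a constant diagonal.

**Definition 1 (Rank Profile).** A rank profile is a sequence of integers $S\ge r_0\ge\dots\ge r_J\ge0$. Put $j(i)=\max\{j:r_j\ge i\}$. An image with this profile has the form

$$X=\sum_{i=1}^{r_0}u_iv_i^\top,\qquad u_i\in\mathcal V_{j(i)},\quad v_i\in\mathbb R^S.\tag{3}$$

"Almost every image" refers to Lebesgue measure on these factors. The image is *Gaussian* if the factors are independent, each $v_i$ is standard Gaussian, and each $u_i$ is a fixed positive multiple of a standard Gaussian vector in $\mathcal V_{j(i)}$.

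Thus each spectral component has its own spatial resolution, and the details of levels $j,\dots,J$ together have rank at most $r_j$.

## IV. Staircase Haar Nuclear Norm

### A. Motivation

The singular values of a filtered image $AZ$ are determined by its Gram matrix $Z^\top A^\top AZ$. This suggests the following class of competitors to HNN.

**Definition 2 ($K$-Subband Regularizer).** Let $K\ge1$, let $A_1,\dots,A_K$ be real matrices with $n$ columns, and put $Q_k=A_k^\top A_k$. A $K$-subband regularizer is any function

$$R(Z)=\Phi(Z^\top Q_1Z,\dots,Z^\top Q_KZ).\tag{4}$$

The filters $A_k$ may depend on $n$, $S$, $p$ and the profile, but not on $\Omega$ or the factors of $X$. The function $\Phi$ is arbitrary, and may depend on $\Omega$ and the observed values.

The class contains NN and the spatially filtered norms of [3] with $K=1$, CTV with $K=3$, and HNN with $K=4$. It also contains their Schatten, log-determinant, reweighted and rank versions. A spectral operator applied to a filter output can be absorbed into $\Phi$.

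**Definition 3 (Twin).** A twin of $X$ is a matrix $X'\ne X$ such that $\mathscr P_\Omega(X')=\mathscr P_\Omega(X)$ and $X'^\top Q_kX'=X^\top Q_kX$ for all $k$.

An image with a twin is not recovered by (4) for any $\Phi$.

To see why $K$ matters, restrict the forms $Q_k$ to coarser and coarser spaces $\mathcal V_j$. The space of their linear combinations that vanish can only grow, so it changes at most $K$ times. We will show that the Gram matrices cannot fix the resolution of a component between two changes. The levels therefore fall into $K+1$ groups, and each group pays for its largest rank at its finest resolution. On the group where all forms vanish, it pays for all $S$ bands.

**Definition 4 (Staircase Number).** A $K$-partition splits $\{0,\dots,J\}$ into consecutive, possibly empty intervals $I_0,\dots,I_K$, ordered from coarse to fine. An empty interval costs $0$. A nonempty interval $I_k=[a_k,b_k]$ costs $S\,4^{b_0}$ if $k=0$, and $r_{a_k}4^{b_k}$ if $k\ge1$. The staircase number of the profile is

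$$\Lambda_K=\min_{K\text{-partitions}}\ \max_{0\le k\le K}\ \mathrm{cost}(I_k).\tag{5}$$

### B. Staircase Haar nuclear norm

**Definition 5 (SHNN).** Given a $K$-partition, let $\Pi_k=P_{b_k}-P_{a_k-1}$, with $\Pi_k=0$ if $I_k$ is empty. Put $N_k=\operatorname{rank}\Pi_k$ and $w_k=\sqrt{N_k+S}$. Then

$$\|Z\|_{\rm SHNN}=\sum_{k=1}^Kw_k\|\Pi_kZ\|_*.\tag{6}$$

The coarsest group is not penalized, so (6) is in general a seminorm. Its $k$-th term is computed from an $N_k\times S$ matrix of Haar coefficients. Since $\sum_kN_k=n$, the required singular value decompositions cost $O(nS^2)$ in total, as for HNN.

## V. Theory of Recovery Guarantee

The main result is the following lower bound.

**Theorem 6 (Subband Lower Bound).** *Suppose that the profile satisfies*

$$\Lambda_K\ge(8KLS)^2,\tag{7}$$

*and let $m\le\Lambda_K/2$. Fix any $K$ real filters. Then almost every image with this profile has a twin with probability at least $1-1/(nS)$.*

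For the upper bound, let $\Pi_kX=U_k\Sigma_kV_k^\top$ be a compact singular value decomposition of rank $\rho_k$, for $1\le k\le K$. We use the analogues of the three incoherence conditions in [1], with $\mu\ge1$:

$$\max_x\|U_k^\top e_x\|^2\le\frac{\mu\rho_k}{n},\qquad\max_s\|V_k^\top e_s\|^2\le\frac{\mu\rho_k}{S},\qquad\|U_kV_k^\top\|_\infty^2\le\frac{\mu\rho_k}{nS}.\tag{8}$$

**Theorem 7 (SHNN Completion).** *Fix a $K$-partition and any matrix $X$ satisfying (8). Put $\Delta=N_0S+\sum_{k=1}^K\rho_k(N_k+S)$. If $m\ge C\mu KL^2\Delta$, then SHNN recovers $X$ with probability at least $1-1/(nS)$.*

The two bounds meet on Gaussian images.

**Theorem 8 (Sample Complexity of $K$ Subbands).** *Let $X$ be a Gaussian image whose profile satisfies (7).*

*(a) If $m\le\Lambda_K/2$, every $K$-subband regularizer recovers $X$ with probability at most $1/(nS)$.*

*(b) If $m\ge CK^2L^4\Lambda_K$, the SHNN of a partition attaining (5) recovers $X$ with probability at least $1-2/(nS)$.*

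All proofs are given in the supplementary material below.

## VI. Example and Discussion

### A. Trading spectral rank for spatial resolution

Let $S=4^s$ with $1\le s\le J$, and take

$$r_j=\min\{S,\,4^{J-j}\}.\tag{9}$$

The finest details have rank one, and each coarser level has four times the rank until all bands are independent. For $n\ge S^2$, the factors in (3) have $O(n\log S)$ parameters.

**Theorem 9 (Limits of HNN and Its Refinements).** *For the profile (9),*

$$\Lambda_K=n\,4^{\lfloor s/(K+1)\rfloor}\in\Big[\tfrac14nS^{1/(K+1)},\ nS^{1/(K+1)}\Big].\tag{10}$$

*Hence Theorem 8 applies whenever $n\ge(8KLS)^2$. Moreover, if $n\ge(32LS)^2$, almost every image with this profile has a twin with probability at least $1-1/(nS)$ in each of these cases:*

*(a) the filters are the four subbands of HNN, and $m\le nS/8$;*

*(b) the filters are the identity and the two periodic spatial differences, as in CTV, and $m\le nS/2$.*

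Table I collects the consequences.

**Table I.** Samples for exact recovery of Gaussian images with profile (9), under the size conditions of Theorem 9. The symbol $\widetilde\Theta$ hides powers of $L$.

| Filters, with the best penalty | Samples |
|---|---|
| Those of NN or CTV | more than $nS/2$ |
| Those of HNN | more than $nS/8$ |
| Best single filter | $\widetilde\Theta(nS^{1/2})$ |
| Best four filters | $\widetilde\Theta(nS^{1/5})$ |
| Best $K\le\log_4S$ filters | $\widetilde\Theta(nS^{1/(K+1)})$ |
| Best $\log_4S$ filters | $\widetilde\Theta(n)$ |

The last row shows that the samples contain enough information well below the other bounds, and that a convex program can extract it. The polynomial loss in the rows for the best filters is caused by the number of subbands.

### B. Discussion

*1) Exact and approximate recovery.* Like the theorems of [1], these results concern exact recovery. The twins that we construct are close to $X$, so they give no lower bound on the size of the error.

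*2) Scope.* The lower bound uses a random mask and filters chosen independently of the mask and the image. It does not cover penalties outside (4), such as $\ell_1$ terms or nuclear norms of spatial unfoldings. The filters are arbitrary, but the image model is tied to the Haar spaces.

*3) Constants.* The results describe scaling. Condition (7) is not met at the image sizes tested in [1], and no experiments are reported here.

## VII. Conclusion

For Gaussian images with a dyadic rank profile satisfying (7), the staircase number gives the sample complexity of the best $K$-subband regularizer within a factor $O(K^2L^4)$. A weighted sum of nuclear norms of grouped Haar levels attains it. On such images HNN can be improved polynomially by regrouping its four terms, and any further polynomial gain within this class requires more subbands. Corresponding bounds for approximate recovery and for cloud-shaped masks are left open.

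## Supplementary Material

### A. Two lemmas for the lower bound

The first lemma is a form of a known fact [16]. We include its short proof.

**Lemma 10.** *Let $T_1,\dots,T_d$ be linear maps between finite-dimensional real spaces, such that every nontrivial linear combination has rank at least $dr$. Then, for almost all $u_1,\dots,u_r$, the $dr$ vectors $T_lu_i$ are linearly independent.*

*Proof.* Independence is the nonvanishing of a polynomial, so one example suffices. Choose the $u_i$ successively. After $i-1$ choices, work modulo the span of the $d(i-1)$ vectors already obtained. Every nontrivial combination still has rank at least $d$.

Choose $u$ to maximize the dimension of $\mathcal T(u)=\operatorname{span}\{T_1u,\dots,T_du\}$. Suppose that this dimension is less than $d$. Then $Tu=0$ for a nontrivial combination $T$, and some $u'$ has $Tu'\notin\mathcal T(u)$. For small $\varepsilon\ne0$, the space $\mathcal T(u+\varepsilon u')$ contains $Tu'$ and a small perturbation of a basis of $\mathcal T(u)$. Its dimension is larger, which is a contradiction. Thus $u_i=u$ works. ∎

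Any subspace $\mathcal W\subseteq\mathcal V_j$ can be described by requiring a function to vanish on $\alpha$ cells of level $j$ and to satisfy $\beta$ further linear equations. Its *price* $\pi_j(\mathcal W)$ is the least value of $\alpha+4L\beta$ over such descriptions. The price has three properties.

- **(P1)** The codimension of $\mathcal W$ in $\mathcal V_j$ is at most $\pi_j(\mathcal W)$.
- **(P2)** Passing to a subspace of codimension $c$ raises the price by at most $4Lc$.
- **(P3)** If $a\le j$, then $\pi_a(\mathcal W\cap\mathcal V_a)\le\pi_j(\mathcal W)$. Indeed, a function in $\mathcal V_a$ vanishes on a cell of level $j$ exactly when it vanishes on the enclosing cell of level $a$.

Call $\mathcal W$ *clean* if none of its subspaces has a smaller price. For a set $B$ of cells, let $\mathcal W_B$ consist of the elements of $\mathcal W$ that vanish on $B$. A functional on $\mathcal W$ acts on $\mathcal W^r$ column by column.

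The next lemma says that a perturbation can be hidden from the samples while prescribed functionals keep their values.

**Lemma 11.** *Let $\mathcal W\subseteq\mathcal V_b$ be clean, and let $f_1,\dots,f_y$ be fixed linear functionals on it. Let $V\in\mathbb R^{S\times r}$, $1\le r\le S$, have any $r$ rows independent, and let $m\le r4^b/2$. There is a deterministic set $B$ of at most $4Ly$ cells of level $b$ such that the following holds with probability at least $1-1/(nS)$. For every $H\in\mathcal W_B^r$ there is $H'\in\mathcal W_B^r$ with*

$$\mathscr P_\Omega(H'V^\top)=0,\qquad f_i(H')=f_i(H)\quad(1\le i\le y).$$

*Proof.* Identify a function in $\mathcal V_b$ with its vector of cell values.

*Step 1: choice of $B$.* Take a cheapest description of $\mathcal W$, and let $D$ be the set of cells that it does not force to zero. Then $\mathcal W=\mathcal C^\perp\subseteq\mathbb R^D$ for a subspace $\mathcal C$, and $\pi_b(\mathcal W)=4^b-|D|+4L\dim\mathcal C$. For $B\subseteq D$, the price of $\mathcal W_B$ is at most $4^b-|D|+|B|+4L\dim\mathcal C|_{D\setminus B}$. Since $\mathcal W$ is clean,

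$$\dim\mathcal C-\dim\mathcal C|_{D\setminus B}\le|B|/(4L).\tag{11}$$

Represent the $f_i$ by vectors in $\mathbb R^D$, and put $\mathcal Z=\mathcal C+\operatorname{span}\{f_i\}$. Choose $B\subseteq D$ to minimize $|B|+2L\dim\mathcal Z|_{D\setminus B}$, and put $D'=D\setminus B$. Comparison with the empty set and (11) give

$$|B|\le2L\,(y+\dim\mathcal C-\dim\mathcal C|_{D'})\le2Ly+|B|/2,$$

so $|B|\le4Ly$. Comparison with $B\cup B'$ gives

$$|B'|\ge2L\,(\dim\mathcal Z|_{D'}-\dim\mathcal Z|_{D'\setminus B'})\quad\text{for all }B'\subseteq D'.$$

Apply base packing to the rank function $A\mapsto\dim\mathcal Z|_A$ on $D'$. It yields disjoint sets $D_1,\dots,D_{2L}\subseteq D'$ such that restriction to each $D_t$ is injective on $\mathcal Z|_{D'}$.

*Step 2: one cell.* Let $\omega_x$ be the set of bands sampled somewhere in cell $x$. Let $\mathcal M_x\subseteq\mathbb R^r$ be the span of the corresponding rows of $V$. These spaces are independent for different cells. The condition $\mathscr P_\Omega(HV^\top)=0$ says that each row $H_x$ is orthogonal to $\mathcal M_x$. We claim that every fixed subspace $\mathcal F\subseteq\mathbb R^r$ satisfies

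$$\mathbb E\dim(\mathcal F\cap\mathcal M_x)\le\tfrac12\dim\mathcal F.\tag{12}$$

Given $|\omega_x|=\ell\le r$, generate $\omega_x$ as a uniform $\ell$-subset of a uniform $r$-subset of the bands. The $r$ chosen rows form a basis of $\mathbb R^r$. In this basis, select $\dim\mathcal F$ coordinates on which $\mathcal F$ projects injectively. Then $\dim(\mathcal F\cap\mathcal M_x)$ is at most the number of selected coordinates in $\omega_x$, whose mean is $(\ell/r)\dim\mathcal F$. This bound is trivial for $\ell>r$. Since $\mathbb E|\omega_x|\le m/4^b\le r/2$, (12) follows.

*Step 3: repeated halving.* Put $\mathcal G_0=(\mathcal Z|_{D'})^r$ and

$$\mathcal G_t=\{G\in\mathcal G_{t-1}:G_x\in\mathcal M_x\text{ for all }x\in D_t\}.$$

Fix $t$ and order $D_t$. For a subspace $\mathcal A\subseteq\mathcal G_0$ and $x\in D_t$, let $\mathcal F_x(\mathcal A)$ be the space of rows $G_x$ of those $G\in\mathcal A$ that vanish on the cells of $D_t$ before $x$. Injectivity on $D_t$ gives $\dim\mathcal A=\sum_{x\in D_t}\dim\mathcal F_x(\mathcal A)$. Also,

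$$\mathcal F_x(\mathcal G_t)\subseteq\mathcal F_x(\mathcal G_{t-1})\cap\mathcal M_x.$$

The space $\mathcal G_{t-1}$ is independent of the samples in $D_t$, so (12) gives $\mathbb E\dim\mathcal G_t\le\frac12\mathbb E\dim\mathcal G_{t-1}$. Hence

$$\Pr(\mathcal G_{2L}\ne0)\le2^{-2L}nS\le1/(nS).$$

*Step 4: duality.* Let $\mathcal M=\bigoplus_{x\in D'}\mathcal M_x$. If $\mathcal G_{2L}=0$, then $\mathcal G_0\cap\mathcal M=0$, and so $\mathcal M^\perp+\mathcal G_0^\perp=\mathbb R^{D'\times r}$. Write $H=H'+H''$ with $H'\in\mathcal M^\perp$ and $H''\in\mathcal G_0^\perp$, both extended by zero outside $D'$. The columns of $H''$ lie in $\mathcal W_B$ and are annihilated by every $f_i$. Thus $H'$ has the required properties. ∎

### B. Construction of twins

For $t\in\mathbb R^K$, put $Q(t)=\sum_lt_lQ_l$. Define

$$\mathcal N(\mathcal W)=\{t:h^\top Q(t)h'=0\text{ for all }h,h'\in\mathcal W\},\qquad\eta=3(4L+1)KS.$$

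**Proposition 12.** *Let $a\le b$, and let $\mathcal W\subseteq\mathcal V_b$ be clean with $\dim\mathcal W>\eta$. Assume one of the following:*

*(i) $\mathcal N(\mathcal W)=\mathbb R^K$, and $r=S$;*

*(ii) for every $t\notin\mathcal N(\mathcal W)$, the form $Q(t)$ has rank greater than $\eta$ on $\mathcal U=\mathcal W\cap\mathcal V_a$, and $r=r_a\ge1$.*

*If $m\le r4^b/2$, then almost every image (3) has a twin with probability at least $1-1/(nS)$.*

*Proof.* We first write $X=F+UV^\top$. In case (i), take $F=X$, $U=0$ and $V=I_S$. In case (ii), take $V=[v_1,\dots,v_r]$, and let the columns of $U$ be the orthogonal projections of $u_1,\dots,u_r$ onto $\mathcal U$.

In case (ii) we have $\mathcal U\subseteq\mathcal V_{j(i)}$ for $i\le r$. The parameter space is therefore the product of $\mathcal U^r$ with a complementary space, and $F,V$ depend only on the latter. For each mask, having a twin is a semialgebraic, hence measurable, condition. By Fubini's theorem, we may fix $F$ and $V$, with any $r$ rows of $V$ independent, and prove the claim for almost every $U\in\mathcal U^r$.

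Twins depend only on the span of the $Q_l$. After a change of basis in $\mathbb R^K$, we may assume that $\mathcal N(\mathcal W)$ is spanned by the last $K-d$ coordinate vectors. The new $Q_l$ are still symmetric, and $d=0$ in case (i).

For each set $B$ of at most $12LKS$ cells, put

$$\mathcal W'_B=\{h\in\mathcal W_B:F^\top Q_lh=0\text{ for }1\le l\le K\}.$$

Its codimension in $\mathcal W$ is at most $12LKS+KS=\eta-2KS$. In particular, $\dim\mathcal W'_B>2KS\ge dr$.

Consider the maps $u\mapsto u^\top Q_l(\cdot)$, for $l\le d$, from $\mathcal U$ to the dual of $\mathcal W'_B$. By (ii), every nontrivial combination has rank greater than $2KS$. There are finitely many sets $B$. By Lemma 10, for almost every $U$, the $dr$ functionals given by the entries of $U^\top Q_lh$, $l\le d$, are independent on every $\mathcal W'_B$. This statement is vacuous if $d=0$. Since $\dim\mathcal W'_B>dr$, we can add one generic functional $g$ and keep independence for every $B$.

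Apply Lemma 11 to these $dr+1$ functionals together with the $KS$ entries of the vectors $F^\top Q_lh$. There are at most $3KS$ functionals, and none depends on $\Omega$. The resulting set $B$ has at most $12LKS$ cells. On the event of that lemma, the space

$$\mathcal H=\{H\in(\mathcal W'_B)^r:\mathscr P_\Omega(HV^\top)=0\}$$

is mapped onto $(\mathbb R^{r\times r})^d\times\mathbb R^r$ by $H\mapsto\big((U^\top Q_lH)_{l\le d},\,g(H)\big)$.

Now put

$$\Psi_l(H)=U^\top Q_lH+H^\top Q_lU+H^\top Q_lH.$$

The map $(\Psi_1,\dots,\Psi_d,g)$ from $\mathcal H$ to $\mathrm{Sym}_r^d\times\mathbb R^r$ vanishes at $0$ and has a surjective derivative there. Its image therefore contains a neighborhood of the origin. So some $H\in\mathcal H$ has $\Psi_1(H)=\dots=\Psi_d(H)=0$ and $g(H)\ne0$. For $l>d$ we also have $\Psi_l(H)=0$, because the columns of $U$ and $H$ lie in $\mathcal W$.

Let $X'=X+HV^\top$. It differs from $X$, since $H\ne0$ and $V$ has full column rank. It agrees with $X$ on $\Omega$. Finally, $F^\top Q_lH=0$ gives

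$$X'^\top Q_lX'-X^\top Q_lX=V\Psi_l(H)V^\top=0\qquad(1\le l\le K).\qquad∎$$

### C. Proof of Theorem 6

Put $\theta=4L\eta$. Call $\mathcal W\subseteq\mathcal V_j$ an *$e$-witness at level $j$* if

$$\pi_j(\mathcal W)\le e\theta\qquad\text{and}\qquad\dim\mathcal N(\mathcal W)\ge e.$$

The space $\mathcal V_j$ is a $0$-witness. Let $e(j)\in\{0,\dots,K\}$ be the largest $e$ for which a witness exists at level $j$. By (P3), $e(j)$ is nonincreasing in $j$. Hence the sets $I_k=\{j:e(j)=K-k\}$ form a $K$-partition.

By (5), some nonempty $I_k=[a,b]$ has cost $r4^b\ge\Lambda_K\ge2m$. Here $r=S$ if $k=0$, and $r=r_a\ge1$ otherwise. Put $e=K-k$, and take an $e$-witness $\mathcal W$ at level $b$ of least price. A cheaper subspace of $\mathcal W$ would also be an $e$-witness, so $\mathcal W$ is clean.

By (7) and $L\ge2$,

$$4^b\ge\Lambda_K/S\ge64K^2L^2S>3(4L+1)(4KL+1)KS=K\theta+\eta.$$

Thus $\dim\mathcal W>\eta$ by (P1).

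If $k=0$, case (i) of Proposition 12 holds. Let $k\ge1$, and suppose that $Q(t)$ has rank at most $\eta$ on $\mathcal W\cap\mathcal V_a$ for some $t\notin\mathcal N(\mathcal W)$. Let $\mathcal W'$ be the kernel of this restricted form. By (P2) and (P3), $\pi_a(\mathcal W')\le(e+1)\theta$. Moreover, $\mathcal N(\mathcal W')$ contains both $\mathcal N(\mathcal W)$ and $t$. Thus $\mathcal W'$ is an $(e+1)$-witness at level $a$, contradicting $e(a)=e$. Hence case (ii) holds.

In both cases, Proposition 12 proves the theorem. ∎

### D. Proof of Theorem 7

If $\Delta=0$, then $X=0$ and (6) is a norm, so the claim is immediate. Otherwise $\Delta\ge S$. Put $\gamma=\mu K\Delta/(nS)$, so that $\gamma n\ge1$.

*Step 1: coherence.* For $k\ge1$, the maps

$$\mathscr S_k(H)=(\Pi_k-U_kU_k^\top)H(I-V_kV_k^\top)$$

are mutually orthogonal projections. Let $\mathscr T=\mathrm{Id}-\sum_{k\ge1}\mathscr S_k$ and $E=\sum_{k\ge1}w_kU_kV_k^\top$. Then $\mathscr TE=E$. The diagonal of $\Pi_k$ equals $N_k/n$, so (8) gives

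$$\|\mathscr T(e_xe_s^\top)\|_F^2\le\frac{N_0}n+\sum_{k\ge1}\Big(\|U_k^\top e_x\|^2+\frac{N_k}n\|V_k^\top e_s\|^2\Big)\le\gamma.\tag{13}$$

By (8) and the Cauchy–Schwarz inequality, $\|E\|_\infty\le\sqrt\gamma$.

*Step 2: sampling estimates.* Put $\tau=L+2$ and $q=C_1\gamma L$, with $C_1$ a large absolute constant. The hypothesis gives $p\ge\tau q$. We may therefore assume that $\Omega$ contains independent Bernoulli sets $\Omega_1,\dots,\Omega_\tau$ of rate $q$. Let $\mathscr R_t=q^{-1}\mathscr P_{\Omega_t}-\mathrm{Id}$.

For a fixed $Z$, each quantity below is a sum of independent centered terms, one for each entry $(x,s)$. The bounds follow from (13) and $\|\Pi_ke_x\|^2=N_k/n$.

| Quantity | Bound $b$ | Bound $\sigma^2$ |
|---|---|---|
| $\mathscr T\mathscr R_t\mathscr T$ | $\gamma/q$ | $\gamma/q$ |
| an entry of $\mathscr T\mathscr R_tZ$ | $\gamma\lVert Z\rVert_\infty/q$ | $\gamma\lVert Z\rVert_\infty^2/q$ |
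| $\Pi_k\mathscr R_tZ$ | $\sqrt{N_k/n}\,\lVert Z\rVert_\infty/q$ | $(N_k+S)\lVert Z\rVert_\infty^2/q$ |

In the last row, the two variance matrices are at most $q^{-1}\|Z\|_\infty^2S\,\Pi_k$ and $q^{-1}\|Z\|_\infty^2N_kI_S$. For large $C_1$, inequality (2) and $\gamma n\ge1$ yield

$$\|\mathscr T\mathscr R_1\mathscr T\|\le\frac12,\qquad\|\mathscr T\mathscr R_tZ\|_\infty\le\frac{\|Z\|_\infty}2,\qquad\|\Pi_k\mathscr R_tZ\|\le\frac{w_k\|Z\|_\infty}{4\sqrt\gamma}.\tag{14}$$

*Step 3: certificate.* Set

$$Z_0=E,\qquad Z_t=-\mathscr T\mathscr R_tZ_{t-1},\qquad Y=\sum_{t=1}^\tau q^{-1}\mathscr P_{\Omega_t}Z_{t-1}.$$

The matrix $Z_{t-1}$ is independent of $\Omega_t$, and at most $J+1$ of the $\Pi_k$ are nonzero. By a union bound, (14) holds with $Z=Z_{t-1}$ for all $t$ and $k$, with probability at least $1-1/(nS)$.

On this event, $\|Z_t\|_\infty\le2^{-t}\sqrt\gamma$. The matrix $Y$ is supported on $\Omega$, and $\mathscr TY=E-Z_\tau$. Since $\mathscr S_kZ_{t-1}=0$,

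$$\|\mathscr S_kY\|\le\sum_t\|\Pi_k\mathscr R_tZ_{t-1}\|\le w_k/2.$$

*Step 4: uniqueness.* Let $H\ne0$ vanish on $\Omega$, and put $H^\perp=H-\mathscr TH$. The first bound in (14) and $q\ge2\gamma$ give

$$\sqrt\gamma\,\|\mathscr TH\|_F\le\|\mathscr P_{\Omega_1}\mathscr TH\|_F=\|\mathscr P_{\Omega_1}H^\perp\|_F\le\|H^\perp\|_F.$$

In particular, $H^\perp\ne0$. The subgradient inequality for each nuclear norm and $\langle Y,H\rangle=0$ now give

$$\begin{aligned}\|X+H\|_{\rm SHNN}-\|X\|_{\rm SHNN}&\ge\langle E-Y,H\rangle+\sum_kw_k\|\mathscr S_kH\|_*\\&\ge-\|Z_\tau\|_F\|\mathscr TH\|_F+\tfrac12\sum_kw_k\|\mathscr S_kH\|_*\\&\ge\big(\tfrac12-2^{-\tau}\sqrt{nS}\big)\|H^\perp\|_F>0.\qquad∎\end{aligned}$$

### E. Proof of Theorem 8

Part (a) follows from Theorem 6, because the Gaussian factors have a density.

For (b), note that $\Pi_ku_i=0$ when $i>r_{a_k}$. Hence $\rho_k\le r_{a_k}$. Since $N_k\le4^{b_k}$, condition (7) gives

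$$\Delta\le(K+1)\Lambda_K+KS^2\le3K\Lambda_K.$$

By Theorem 7, it remains to show that (8) holds with $\mu=CL^2$, with probability at least $1-1/(nS)$.

We use the standard spherical cap bound. Let $\xi$ be a uniform unit vector in a $d$-dimensional subspace with projection $P$, and let $z$ be fixed. Then, except with probability $(nS)^{-5}$,

$$\langle\xi,z\rangle^2\le CL\|Pz\|^2/d.\tag{15}$$

Fix $k\ge1$ with $I_k$ nonempty. Almost surely, the $v_i$ are linearly independent and $\rho_k$ takes its generic value. The column space of $\Pi_kX$ is then spanned by the vectors $\Pi_ku_i$. These are independent isotropic Gaussian vectors in the nested spaces $\mathcal Y_i=\Pi_k\mathcal V_{j(i)}$. The projection onto $\mathcal Y_i$ has constant diagonal $\dim\mathcal Y_i/n$.

Orthonormalize these vectors, going from the smallest space to the largest. The vectors from spaces of dimension at most $2\rho_k$ all lie in one such space. Together they contribute at most $2\rho_k/n$ to $\|U_k^\top e_x\|^2$. Each later vector is conditionally uniform on the unit sphere of a subspace of $\mathcal Y_i$ of dimension at least $\frac12\dim\mathcal Y_i$. By (15), it contributes at most $CL/n$. Thus

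$$\|U_k^\top e_x\|^2\le CL\rho_k/n.$$

The law of $X$ is unchanged by right multiplication with an independent uniform orthogonal matrix $O$. We may therefore replace $V_k$ by $O^\top V_k$. Apply (15) with $\xi=Oe_s$, taking for $z$ each column of $V_k$ and then the vector $V_kU_k^\top e_x$. This gives

$$\|V_k^\top Oe_s\|^2\le\frac{CL\rho_k}S,\qquad(e_x^\top U_kV_k^\top Oe_s)^2\le\frac{CL^2\rho_k}{nS}.$$

We used (15) at most $3nS(J+1)$ times, so a union bound completes the proof. ∎

### F. Proof of Theorem 9

Consider the $s+1$ levels $J-s,\dots,J$. An interval containing $c\ge1$ of them costs exactly $n4^{c-1}$, whether or not it is $I_0$. An interval containing none costs less than $n$. The best partition divides these levels as evenly as possible among $K+1$ intervals. Its largest $c$ is $\lfloor s/(K+1)\rfloor+1$, which proves (10).

For the remaining claims we use Proposition 12(ii) with $a=J-s$, so that $r_a=S$. Since $K\le4$ in both cases, the size condition gives

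$$4^a=n/S\ge1024L^2S>2\eta.$$

We take $\mathcal W=\mathcal V_b$. It has price zero and is therefore clean.

(a) Take $b=J-1$. Here $Q_1=P_{J-1}$, while $Q_2,Q_3,Q_4$ project onto the finest detail subbands and vanish on $\mathcal W$. Thus $\mathcal N(\mathcal W)=\{t:t_1=0\}$. For $t_1\ne0$, the form $Q(t)$ has rank $4^a>\eta$ on $\mathcal V_a$. The proposition applies for $m\le S4^{J-1}/2=nS/8$.

(b) Take $b=J$. On $\mathcal V_a$, the two difference forms are positive multiples of the cycle Laplacians along the axes of a $2^a\times2^a$ grid. All three forms are diagonal in the Fourier basis of that grid. Each eigenvalue of a cycle Laplacian has multiplicity at most two. Hence a nontrivial combination of the three forms has at most $2\cdot2^a$ zero eigenvalues, and its rank is at least $4^a/2>\eta$. The proposition applies for $m\le nS/2$. ∎
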